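\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\BT}{\mathrm{BT}}
\newcommand{\cl}{\operatorname{cl}}

\title{The Bradley--Terry condition is easily testable\\ in every dimension and on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $d$, we show that $\tilde O(1/\eps)$ non-adaptive queries suffice to test, with one-sided error, whether a weighted tournament is an average of $d$ Bradley--Terry models or is $\eps$-far from every such average. On arbitrary weighted graphs, $\tilde O(1/\eps^2)$ queries suffice. Both bounds hold for the $L_0$ and $L_1$ distances, and are optimal for such testers up to logarithmic factors. Georgakopoulos and Tyros treated tournaments with $d=1$, and we answer the three questions that they left open.
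\end{abstract}

\section{Introduction}

Consider a population of players, some pairs of whom can meet, and let $p_{xy}=1-p_{yx}$ be the chance that $x$ wins when she meets $y$. A Bradley--Terry model \cite{BT} explains these numbers by giving each player one positive score. When several skills matter, it is natural to allow $d$ scores $a_1(x),\dots,a_d(x)>0$ per player, and to ask that
\begin{equation}\label{model}
p_{xy}=\frac1d\sum_{i=1}^d\frac{a_i(x)}{a_i(x)+a_i(y)}
\end{equation}
whenever $x$ and $y$ can meet. How many of the $p_{xy}$ must we inspect to find out whether such scores exist, at least approximately?

Georgakopoulos and Tyros \cite{GT} proved that if $d=1$ and all pairs can meet, then $O(1/\eps)$ values are enough, where $\eps$ is the tolerance. Their test rests on an identity satisfied by every triangle, and needs both assumptions: the identity fails for $d>1$, and a general graph may have no triangles. They asked \cite[Section 6]{GT} whether the case $d>1$ is testable at all, whether polynomially many queries suffice on arbitrary graphs when $d=1$, and whether there is a tester for sparse graphs.

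\medskip
Our main result is that their bound survives in every fixed dimension, up to logarithmic factors (Theorem~\ref{tour}). We then remove the assumption that all pairs can meet. This squares the number of queries (Theorem~\ref{graph}), and we show that for one-sided non-adaptive testers the loss cannot be avoided (Theorem~\ref{lower}). The question about sparse graphs has a negative answer (Proposition~\ref{sparse}). As in \cite{GT}, a query reveals $p_{xy}$ exactly. The statistical problem, in which one only sees the outcomes of matches, is studied for $d=1$ by Makur and Singh \cite{MS}.

\medskip
The closest general results concern dense constraint satisfaction problems over a finite alphabet, whose satisfiability is testable by work of Alon and Shapira \cite{AS} and Sohler \cite{So}. For constraints on pairs and an alphabet of size $k$, it suffices to sample $\tilde O(k/\eps)$ variables (Blais and Seth \cite{BS}) or $\tilde O(\eps^{-7}\log^2k)$ variables (Bernasconi et al.\ \cite{B+}). For fixed $k$, the optimum can be estimated from $O(\eps^{-2})$ variables (Bei and Wu \cite{BW}). Adriaens and Apers \cite{AA} used Sohler's theorem to test balance of signed graphs, a two-valued analogue of the case $d=1$. These testers read all pairs in their sample, and so make at least of the order of $\eps^{-2}$ queries. Moreover, our unknowns are real numbers. Rounding them makes $k$ depend on $\eps$, and destroys the exact equalities that the $L_0$ distance counts. Dense problems over the reals have been studied from the viewpoint of approximation algorithms by Cohen-Addad et al.\ \cite{C+}.

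To beat $\eps^{-2}$ on tournaments we query a union of nested rectangles. This pattern comes from the matrix rank testers of Li, Wang and Woodruff \cite{LWW} and Balcan, Li, Woodruff and Zhang \cite{BLWZ}. We need a different analysis, since matrices of the form \eqref{model} have unbounded rank even for $d=1$.

\section{Preliminaries}

All constants, including those implicit in $O(\cdot)$, are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors. Throughout, $0<\eps<1/2$.

\subsection{Property testing}

A \emph{stochastic graph} $G$ is a simple graph on a set $V$ of $n$ vertices, with weights $p_{xy}=1-p_{yx}\in[0,1]$ for all adjacent $x,y$. (Equivalently, direct the edges and give each of them one weight.) If the graph is complete, then $G$ is a \emph{stochastic tournament}. A \emph{query} names two vertices $x,y$, and returns either $p_{xy}$ or the information that they are not adjacent.

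We call $G$ \emph{$\eps$-far in $L_1$} from a property if every change of its weights that achieves the property has total size at least $\eps n^2$. It is \emph{$\eps$-far in $L_0$} if every such change affects at least $\eps n^2$ edges. An \emph{$\eps$-tester} \cite{GGR,BRY} is a randomised algorithm that accepts inputs with the property and rejects $\eps$-far inputs, in each case with probability at least $2/3$. It is \emph{one-sided} if it never rejects an input with the property, and \emph{non-adaptive} if it chooses all its queries in advance. A property is \emph{easily testable} if it has one-sided $\eps$-testers making $\mathrm{poly}(1/\eps)$ queries. An input that is $\eps$-far in $L_1$ is $\eps$-far in $L_0$, so we prove our upper bounds for $L_0$ and our lower bounds for $L_1$.

\subsection{Bradley--Terry models in dimension $d$}

Let $\Omega=\R_{>0}^d$, and for $a,b\in\Omega$ let
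\[
f(a,b)=\frac1d\sum_{i=1}^d\frac{a_i}{a_i+b_i}=1-f(b,a).
\]
A \emph{scoring} is a map $\alpha:V\to\Omega$. We say that $G$ \emph{satisfies $\BT_d$} if some scoring has $f(\alpha(x),\alpha(y))=p_{xy}$ for all adjacent $x,y$. Thus $\BT_1$ is the Bradley--Terry condition, and it implies $\BT_d$ for every $d$. In the terminology of \cite{GT}, a tournament has \emph{BT--dimension} $d$ if it satisfies $\BT_d$ but not $\BT_{d-1}$.

Consider the Markov chain that moves from $x$ to each neighbour $y$ with probability $p_{xy}/n$, and otherwise stays at $x$. Taking $\pi$ proportional to $1/\alpha$ shows that $G$ satisfies $\BT_1$ exactly when this chain is reversible with respect to some everywhere positive distribution $\pi$. This is what we mean by \emph{reversibility}.

\begin{theorem}\label{tour}
On stochastic tournaments, $\BT_d$ has a one-sided non-adaptive $\eps$-tester, in $L_0$ and hence in $L_1$, that makes $2^{O(d)}\eps^{-1}\log^4(2/\eps)$ queries.
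\end{theorem}

\begin{theorem}\label{graph}
If a stochastic graph is $\eps$-far in $L_0$ from $\BT_d$, then with probability at least $2/3$ the subgraph induced by $O(d^3\eps^{-1}\log^4(2d/\eps))$ random vertices fails $\BT_d$. Hence $\BT_d$ has a one-sided non-adaptive $\eps$-tester on arbitrary graphs that makes $\tilde O(d^6/\eps^2)$ queries. In particular, the Bradley--Terry condition and reversibility are easily $L_1$--testable on arbitrary graphs.
\end{theorem}

\begin{theorem}\label{lower}
There is $c>0$ such that the following hold for all $d$, all $\eps<c$ and all sufficiently large even $n$. An $\eps$-tester for $\BT_d$ in $L_1$ makes
\begin{enumerate}[(i)]
\item at least $c/\eps$ queries on tournaments;
\item at least $c/\eps^2$ queries on arbitrary graphs, if it is one-sided and non-adaptive;
\item at least $c/\eps^2$ queries on arbitrary graphs, if it is one-sided and $d\ge8$.
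\end{enumerate}
\end{theorem}

Our testers accept when the values they have seen are consistent with a scoring. By Tarski's theorem, this can be decided with a number of arithmetic operations that depends only on $d$ and $\eps$. We do not claim that this number is polynomial in $1/\eps$ when $d>1$.

\subsection{Two standard tools}

The first tool allows us to take union bounds over real parameters.

\begin{lemma}\label{count}
Let $\phi_1,\dots,\phi_M$ be statements about $\theta\in\R^\ell$ of the form `there is $z\in\R^e$ with $\psi_j(\theta,z)$'. Suppose that each $\psi_j$ is a Boolean combination of conditions on the signs of at most $D$ real polynomials of degree at most $D$, where $D\ge2$. Then the vector of truth values $(\phi_j(\theta))_{j\le M}$ takes at most $(MD^{O(e+1)})^\ell$ values.
\end{lemma}
\begin{proof}
We may assume $e\ge1$. Block elimination \cite[Algorithm 14.1 and its complexity analysis]{BPR} gives, for each $j$, a family of $D^{O(e)}$ polynomials in $\theta$ of degree $D^{O(e)}$, such that $\phi_j$ is constant on every connected set on which their signs are constant. The sign conditions of $m$ polynomials of degree at most $D'$ in $\ell$ variables have $O(mD')^\ell$ connected components in total \cite[Theorem 2.17]{Ba}. Apply this to the union of the $M$ families.
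\end{proof}

\begin{lemma}\label{vc}
Let $\lambda$ be a probability measure, and let $\mathcal F$ be a family of events that cuts out at most $\Pi$ subsets from any $2k$ points. If $\hat\lambda$ is the empirical measure of $k$ independent samples from $\lambda$, then for all $\eta>0$,
\[
\PP\Big(\sup_{F\in\mathcal F}\big|\lambda(F)^{1/2}-\hat\lambda(F)^{1/2}\big|>\eta\Big)\le8\,\Pi\, e^{-k\eta^2/4}.
\]
\end{lemma}
\begin{proof}
By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, each of $\sup_F(\lambda(F)-\hat\lambda(F))/\lambda(F)^{1/2}$ and $\sup_F(\hat\lambda(F)-\lambda(F))/\hat\lambda(F)^{1/2}$ exceeds $\eta$ with probability at most $4\Pi e^{-k\eta^2/4}$. Now use $\sqrt u-\sqrt v\le(u-v)/\sqrt u$ for $u>v\ge0$.
\end{proof}

Our families will be finite or semialgebraic, so measurability is not an issue.

\section{Proof of Theorem~\ref{tour}}

In this section $G$ is a stochastic tournament. We put $p_{xx}=1/2$, in accordance with $f(a,a)=1/2$. The \emph{density} of a subset of $V$ or $V^2$ is its uniform measure.

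For $d=1$, the score of a vertex is determined by its result against one reference vertex. For $d>1$ this fails. We will show that the results against boundedly many reference vertices do determine the winning probabilities, provided that the scores are confined to suitable sets.

Let $K=3^d$, and let $\Phi:\Omega\to\R^K$ list the monomials that have degree at most $2$ in each variable.

\begin{definition}
A \emph{frame} is a non-empty set $A\subseteq V\times\Omega$ of size at most $K$. Its \emph{closure} $\cl(A)$ consists of the $a\in\Omega$ for which $\Phi(a)$ lies in the span of $\{\Phi(b):(u,b)\in A\}$. For frames $A,B$ and a vertex $x$, let
\[
L_{A,B}(x)=\{a\in\cl(A): f(a,b)=p_{xu}\text{ for all }(u,b)\in B\}.
\]
A pair $(x,y)\in V^2$ is \emph{$(A,B)$-good} if $f(a,b)=p_{xy}$ for some $a\in L_{A,B}(x)$ and $b\in L_{B,A}(y)$. Otherwise it is \emph{$(A,B)$-bad}.
\end{definition}

Note that $(x,y)$ is $(A,B)$-good if and only if $(y,x)$ is $(B,A)$-good. The point of the definition is that the choice of $a$ and $b$ does not matter.

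\begin{lemma}\label{rigid}
If $(x,y)$ is $(A,B)$-good, then $f(a,b)=p_{xy}$ for \emph{all} $a\in L_{A,B}(x)$ and $b\in L_{B,A}(y)$.
\end{lemma}
\begin{proof}
Let $a,a'\in L_{A,B}(x)$ and $b,b'\in L_{B,A}(y)$. The expression
\[
\big(f(a,z)-f(a',z)\big)\prod_{i=1}^d(a_i+z_i)(a_i'+z_i)
\]
is a polynomial of degree at most $2$ in each $z_i$, and hence a linear function of $\Phi(z)$. It vanishes at the scores occurring in $B$, and therefore on $\cl(B)$. As $b\in\cl(B)$, we obtain $f(a,b)=f(a',b)$. In the same way, $a'\in\cl(A)$ gives $f(b,a')=f(b',a')$. Thus $f(a,b)=f(a',b')$.
\end{proof}

A \emph{$k\times l$ block} is a sequence of vertices $x_1,\dots,x_k,y_1,\dots,y_l$, and it \emph{contains} the pairs $(x_i,y_j)$. In a \emph{random} block the vertices are independent and uniform.

\begin{lemma}\label{block}
Let $W\subseteq V^2$, and suppose that a random $k\times l$ block contains an element of $W$ with probability at most $1/4$. Let $X$ be the set of $x$ for which $\{y:(x,y)\in W\}$ has density at least $1/l$, and $Y$ the set of $y$ for which $\{x:(x,y)\in W\}$ has density at least $1/k$. Then $X$ has density at most $1/k$, and $W'=\{(x,y)\in W:x\notin X,\ y\notin Y\}$ has density at most $1/(kl)$.
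\end{lemma}
\begin{proof}
If $X$ had density more than $1/k$, then a random block would contain an element of $W$ with probability at least $(1-1/e)^2>1/4$.

Let $Z$ count the $(i,j)$ with $(x_i,y_j)\in W'$ in a random block, and expand $\E Z^2$ as a sum over $(i,j)$ and $(i',j')$. The diagonal terms contribute $\E Z$. Those with $i=i'$ and $j\ne j'$ contribute at most $\E Z$ by the definition of $X$, and likewise for $i\ne i'$ and $j=j'$. The others contribute at most $(\E Z)^2$. By Cauchy--Schwarz,
\[
\frac14\ge\PP(Z>0)\ge\frac{\E Z}{\E Z+3}.
\]
Hence $\E Z\le1$, as required.
\end{proof}

We now describe the tester. Let $J$ be the least positive integer with $5(J+2)2^{-J}\le\eps$, so that $J=O(\log(2/\eps))$ and $2^J=O(J/\eps)$. Let $r=C^dJ$, where $C$ is a large integer constant, and put
\[
I_i=\{1,\dots,2r2^i\}\quad(0\le i\le J),\qquad s=|I_J|.
\]
Draw vertices $v_1,\dots,v_s$ independently and uniformly, and query all the pairs in the sets
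\[
R_i=\{(v_k,v_l):k\in I_i,\ l\in I_{J-i}\}\qquad(0\le i\le J).
\]
Accept if and only if some scoring reproduces all the answers.

\begin{lemma}\label{uniform}
With probability at least $2/3$, the following holds for all $0\le i\le J$ and all frames $A,B$ whose vertices are among $v_1,\dots,v_s$. If every pair in $R_i$ is $(A,B)$-good, then a new random $2^i\times2^{J-i}$ block contains an $(A,B)$-bad pair with probability at most $1/4$.
\end{lemma}
\begin{proof}
By symmetry it suffices to consider $i\le J-i$. Split the first half of $I_i$ into $r$ sets of size $2^i$, and the second half of $I_{J-i}$ into $r$ sets of size $2^{J-i}$. These $2r$ sets are disjoint. Pairing them up gives $r$ independent random blocks, all of whose pairs lie in $R_i$.

Write each of $A,B$ as a list of length $K$, with repetitions if necessary. Fix the positions in the sample of their $2K$ vertices, in one of $s^{2K}$ ways, and condition on the vertices in these positions. As $r\ge4K$, we can choose $k=\lceil r/2\rceil$ of our blocks that avoid these positions, and they remain independent and uniform. The frames are now described by their scores $\theta\in\R^{2dK}$. Let $F_\theta$ be the set of blocks that contain an $(A,B)$-bad pair.

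A given pair is good if there exist $a,b\in\R^d$ and two vectors of $K$ coefficients satisfying $2d$ positivity conditions, $2K$ equations for the closures, and $2K+1$ equations involving $f$. After clearing denominators, Lemma~\ref{count} applies with $e=2d+2K$ and $D=5K$. Any $2k$ blocks contain at most $s$ pairs, so the sets $F_\theta$ cut out at most $\Pi=\exp(O(d^2K^2\log s))$ subsets from them. By Lemma~\ref{vc} with $\eta=1/2$, the probability that some $F_\theta$ of measure more than $1/4$ contains none of our $k$ blocks is at most $8\Pi e^{-r/32}$.

Altogether, the statement fails with probability at most $8(J+1)s^{2K}\Pi e^{-r/32}$. Since $\log s=O(Jd\log C)$ and $K^2=9^d$, this is less than $1/3$ for large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tour}]
The tester is one-sided and non-adaptive, and makes at most $4(J+1)r^22^J=2^{O(d)}\eps^{-1}\log^4(2/\eps)$ queries. Suppose that the conclusion of Lemma~\ref{uniform} holds, and that the tester accepts because of a scoring $\sigma$. It is enough to show that $G$ is then not $\eps$-far in $L_0$.

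Choose a basis among the vectors $\Phi(\sigma(v_k))$ with $k\in I_0$, extend it to a basis among those with $k\in I_1$, and so on. This yields frames $A_0\subseteq\dots\subseteq A_J$ such that
\[
A_i\subseteq\{(v_k,\sigma(v_k)):k\in I_i\}\quad\text{and}\quad\sigma(v_k)\in\cl(A_i)\text{ for all }k\in I_i.
\]
Write $L_i=L_{A_i,A_{J-i}}$. Since the frames are nested, for every vertex $x$ we have
\begin{equation}\label{nested}
L_0(x)\subseteq L_1(x)\subseteq\dots\subseteq L_J(x).
\end{equation}

Let $W_i$ be the set of $(A_i,A_{J-i})$-bad pairs. As $\sigma$ reproduces the answers, every $(x,y)\in R_i$ has $\sigma(x)\in L_i(x)$, $\sigma(y)\in L_{J-i}(y)$ and $f(\sigma(x),\sigma(y))=p_{xy}$. Thus $R_i\cap W_i=\emptyset$, and by Lemma~\ref{uniform} we may apply Lemma~\ref{block} to $W_i$ with $k=2^i$ and $l=2^{J-i}$. Call the resulting set $X$ by the name $X_i$. Since $W_{J-i}$ is the transpose of $W_i$, the resulting set $Y$ is $X_{J-i}$. Therefore
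\begin{enumerate}[(a)]
\item $X_i$ has density at most $2^{-i}$;
\item the pairs $(x,y)\in W_i$ with $x\notin X_i$ and $y\notin X_{J-i}$ have density at most $2^{-J}$.
\end{enumerate}

Define the \emph{level} of $x$ to be the least $i\in\{0,\dots,J+1\}$ such that $x\notin X_j$ for all $j$ with $i\le j\le J$. If $x$ has level $i\le J$, then $x\notin X_i$, so some pair $(x,y)$ lies outside $W_i$. In particular $L_i(x)\neq\emptyset$, and we choose $\alpha(x)\in L_i(x)$. At level $J+1$ we choose $\alpha(x)$ arbitrarily. Let us bound the density of the pairs with $f(\alpha(x),\alpha(y))\ne p_{xy}$.

Suppose first that the levels $i,j$ of $x,y$ satisfy $i+j\le J$. Then $\alpha(x)\in L_i(x)$, and $\alpha(y)\in L_{J-i}(y)$ by \eqref{nested}. By Lemma~\ref{rigid}, $\alpha$ can only be wrong on $(x,y)$ if $(x,y)\in W_i$. Moreover, $x\notin X_i$ and $y\notin X_{J-i}$. Summing (b) over $i$, these errors have density at most $(J+1)2^{-J}$.

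By (a), the vertices of level $i$ have density at most $2^{1-i}$, and so those of level at least $j$ have density at most $2^{2-j}$. Hence the pairs whose levels add up to more than $J$ have density at most
\[
\sum_{i=0}^{J+1}2^{1-i}\,2^{2-(J+1-i)}=4(J+2)2^{-J}.
\]
In total, $\alpha$ is wrong on at most $5(J+2)2^{-J}n^2\le\eps n^2$ ordered pairs, that is, on at most $\eps n^2/2$ edges.
\end{proof}

The question in \cite{GT} concerns BT--dimension exactly $d$. In $L_1$ this makes no difference.

\begin{corollary}
For every $d>1$, the property of a stochastic tournament of having BT--dimension $d$ is easily $L_1$--testable, with the query bound of Theorem~\ref{tour}.
\end{corollary}
\begin{proof}
If $n\le d^2$ we read the whole input. For $n>d^2$ we show that the tournaments satisfying $\BT_d$, but no $\BT_k$ with $k<d$, are dense among those satisfying $\BT_d$. The two properties then have the same $\eps$-far inputs, so the same tester works.

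Let $F$ be the rational map that sends a scoring to its tournament. Select $d$ vertices, and give the $j$th of them the score $b_j$ with $1$ in coordinate $j$ and $2$ elsewhere. Give every other vertex the score $a=(1,\dots,1)$. The matrix $(\partial f(a,b_j)/\partial a_i)_{i,j}$ has entries $1/(4d)$ on the diagonal and $2/(9d)$ off it, so it is invertible. Thus the derivative of $F$ has rank at least $d(n-d)>(d-1)n$ at this scoring. The tournaments satisfying some $\BT_k$ with $k<d$ form a semialgebraic set of dimension at most $(d-1)n$, and taking the Zariski closure preserves dimension. So some polynomial $g$ vanishes on this set but not on the whole image of $F$. The rational function $g\circ F$ is then non-zero on a dense set of scorings.
\end{proof}

{\bf Remark 1:} For $d=1$, the triangle test of \cite{GT} remains better by the logarithmic factor. The proof of Theorem~\ref{tour} is unchanged if the coefficients $1/d$ in \eqref{model} are replaced by any prescribed probability vector.

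\section{Proof of Theorem~\ref{graph}}

We prove the stronger statement that sampling approximately preserves the distance to $\BT_d$. Let $c_1(x,a;y,b)=|f(a,b)-p_{xy}|$ if $x,y$ are adjacent, and $c_1(x,a;y,b)=0$ otherwise, in particular if $x=y$. Let $c_0$ be the indicator of $c_1>0$. Both are symmetric in $(x,a)$ and $(y,b)$. Fix $q\in\{0,1\}$. For scorings $\alpha,\beta$ of sets $S,S'\subseteq V$, put
\[
c(\alpha,\beta)=\sum_{x\in S}\sum_{y\in S'}c_q(x,\alpha(x);y,\beta(y)),
\]
and let $\delta(G)=n^{-2}\inf_\alpha c(\alpha,\alpha)$, the infimum being over the scorings of $V$. Then $G$ is $\eps$-far in $L_q$ from $\BT_d$ if and only if $\delta(G)\ge2\eps$.

Let $v_1,v_2,\dots$ be independent uniform vertices. Let $G_s$ be the stochastic graph on $\{1,\dots,s\}$ in which the pair $i,j$ inherits the adjacency and the weight of $v_i,v_j$.

\begin{theorem}\label{sample}
For every stochastic graph $G$, every $q\in\{0,1\}$ and every $s\ge2$, with probability at least $9/10$,
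\[
\big|\sqrt{\delta(G_s)}-\sqrt{\delta(G)}\big|=O\big(d^{3/2}s^{-1/2}\log^2s\big).
\]
\end{theorem}

We will compare a graph with a random half of it, and then iterate. As in the partition testers of \cite{GGR}, each vertex responds as well as it can to the choices of the others. A \emph{probe} is a triple $(y,b,t)\in V\times\Omega\times[0,1]$. For a probability measure $\lambda$ on probes, define
\[
F(x,a)=\{(y,b,t):c_1(x,a;y,b)>t\},\qquad h_\lambda(x)=\inf_{a\in\Omega}\lambda(F(x,a)).
\]
We begin by showing that there are, up to small errors, few functions $h_\lambda$.

\begin{lemma}\label{cover}
Let $n\ge\max\{d,4\}$ and $1\le k\le2n$. There is a set $H_k$ of $\exp(O(d^2k\log n))$ functions $V\to[0,1]$ such that for every $\lambda$, some $g\in H_k$ satisfies
\[
0\le\sqrt{h_\lambda(x)}-g(x)=O\big(\sqrt{(d\log n)/k}\big)\quad\text{for all }x\in V.
\]
\end{lemma}
\begin{proof}
Whether a given probe lies in $F(x,a)$ depends on the signs of two polynomials in $a$ of degree at most $d$. By Lemma~\ref{count}, applied for each $x$, the sets $F(x,a)$ cut out $\exp(O(d\log n))$ subsets from any $2k$ probes. So by Lemma~\ref{vc} there is $\eta=O(\sqrt{(d\log n)/k})$ with the following property. For every $\lambda$ there are $k$ probes whose empirical measure $\hat\lambda$ has $|\lambda(F)^{1/2}-\hat\lambda(F)^{1/2}|\le\eta$ for all $F=F(x,a)$. Taking infima gives $|h_\lambda^{1/2}-h_{\hat\lambda}^{1/2}|\le\eta$, so we can use $g=\max\{h_{\hat\lambda}^{1/2}-\eta,0\}$.

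It remains to count the functions $h_{\hat\lambda}$. There are $n^k$ choices for the vertices of the probes, and their other entries form a vector $\theta\in\R^{(d+1)k}$. The function $h_{\hat\lambda}$ is determined by the $nk$ statements `there is $a\in\Omega$ such that at most $j$ of the probes lie in $F(x,a)$', where $x\in V$ and $0\le j<k$. Each involves at most $d+2k$ polynomials in $(\theta,a)$, of degree at most $d+1$. Lemma~\ref{count} bounds the number of possibilities by $\big(nk(d+2k)^{O(d)}\big)^{(d+1)k}$.
\end{proof}

The next lemma is a chaining argument. The device of chaining the square roots is taken from Srebro, Sridharan and Tewari \cite{SST}.

\begin{lemma}\label{half}
Let $n=2m\ge\max\{d,4\}$. Split $V$ into $m$ pairs, and form $S$ by choosing one vertex from each pair independently and uniformly. There is $\Lambda=O(d^{3/2}\log^2n)$ such that, with probability at least $1-1/m$,
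\begin{equation}\label{disc}
\sum_{x\in V}h_\lambda(x)-2\sum_{x\in S}h_\lambda(x)\le\Lambda\Big(\sum_{x\in V}h_\lambda(x)\Big)^{1/2}\quad\text{for all }\lambda.
\end{equation}
\end{lemma}
\begin{proof}
For $u:V\to\R$, let $\Delta(u)=\sum_Vu-2\sum_Su$, and let $\|u\|$ be its Euclidean norm. As $\Delta(u)$ is a sum of independent terms $\pm(u(x)-u(x'))$, one for each pair, Hoeffding's inequality gives $\PP(\Delta(u)>z\|u\|)\le e^{-z^2/4}$ for $z>0$. Put $J=\lceil\log_2n\rceil$ and $H_{1/2}=\{0\}$. By a union bound, with probability at least $1-1/m$,
\begin{equation}\label{links}
\Delta(g^2-g'^2)\le O\big(d\sqrt{2^j\log n}\big)\,\|g^2-g'^2\|
\end{equation}
for all $0\le j\le J$, $g\in H_{2^j}$ and $g'\in H_{2^{j-1}}$.

Assume this. Given $h=h_\lambda$, put $T=(\sum_Vh)^{1/2}$, take $g_j\in H_{2^j}$ from Lemma~\ref{cover}, and let $g_{-1}=0$. For $0\le j\le J$ we have $|g_j-g_{j-1}|=O(\sqrt{2^{-j}d\log n})$ and $g_j+g_{j-1}\le2\sqrt h$. Thus $\|g_j^2-g_{j-1}^2\|=O(\sqrt{2^{-j}d\log n})\,T$, and \eqref{links} gives
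\[
\Delta(g_j^2-g_{j-1}^2)\le O(d^{3/2}\log n)\,T.
\]
Similarly, $\Delta(h-g_J^2)\le\sqrt n\,\|h-g_J^2\|=O(\sqrt{d\log n})\,T$. Adding these $J+2$ inequalities proves \eqref{disc}.
\end{proof}

\begin{lemma}\label{extend}
If $n=2m$, $|S|=m$ and \eqref{disc} holds with some $\Lambda>0$, then
\[
\sqrt{\delta(G)}\le\sqrt{\delta(G[S])}+3\Lambda/\sqrt m.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be any scoring of $S$, and put
\[
u=\frac{\sqrt{c(\sigma,\sigma)}}m,\qquad\rho=\frac\Lambda{\sqrt m},\qquad\gamma=\frac{\rho}{2(\rho+u)}\le\frac12,\qquad\kappa=\frac2{1-\gamma}\le4.
\]
Given $\eta>0$, choose a scoring $\alpha$ of $V$ for which $c(\alpha,\alpha)+2\kappa c(\alpha,\sigma)$ is within $\eta$ of its infimum. Let
\[
T(x,a)=\sum_{y\in V}c_q(x,a;y,\alpha(y))+\kappa\sum_{y\in S}c_q(x,a;y,\sigma(y)).
\]
Since $c_q(x,\cdot\,;x,\cdot)=0$, replacing $\alpha(x)$ by $a$ changes the minimised quantity by $2T(x,a)-2T(x,\alpha(x))$. Hence $T(x,\alpha(x))\le\inf_aT(x,a)+\eta$ for every $x$.

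Give mass $1$ to each $(y,\alpha(y))$ with $y\in V$, and additional mass $\kappa$ to each $(y,\sigma(y))$ with $y\in S$. The total mass is $M=(2+\kappa)m\le6m$. Draw $(y,b)$ proportionally to these masses. Take $t=0$ if $q=0$, and $t$ independent and uniform in $[0,1]$ if $q=1$. The law $\lambda$ of $(y,b,t)$ satisfies $T(x,a)=M\lambda(F(x,a))$. Writing $h=h_\lambda$, we obtain
\begin{align*}
c(\alpha,\alpha)+\kappa c(\alpha,\sigma)&=\sum_{x\in V}T(x,\alpha(x))\le M\sum_Vh+n\eta,\\
c(\alpha,\sigma)+\kappa c(\sigma,\sigma)&=\sum_{x\in S}T(x,\sigma(x))\ge M\sum_Sh.
\end{align*}
The right-hand side of \eqref{disc} is at most $\gamma\sum_Vh+\Lambda^2/(4\gamma)$, so $\sum_Vh\le\kappa\sum_Sh+\Lambda^2/(2\gamma)$. When we combine these three inequalities, the terms $\kappa c(\alpha,\sigma)$ cancel and leave
\[
c(\alpha,\alpha)\le\kappa^2c(\sigma,\sigma)+3m\Lambda^2/\gamma+n\eta.
\]
Divide by $4m^2$, let $\eta\to0$, and use $(1-\gamma)^{-2}\le1+6\gamma$:
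\[
\delta(G)\le u^2+6\gamma u^2+\rho^2/\gamma\le u^2+5\rho u+2\rho^2\le(u+3\rho)^2.
\]
Finally, take the infimum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sample}]
As $0\le\delta\le1$, we may assume that $s\ge\max\{d,100\}$. For $m\ge s$, apply Lemmas~\ref{half} and~\ref{extend} to $G_{2m}$, with the pairs $\{i,m+i\}$. By exchangeability, $(\delta(G_{2m}),\delta(G_{2m}[S]))$ has the same law as $(\delta(G_{2m}),\delta(G_m))$. So with probability at least $1-2/s$,
\[
\sqrt{\delta(G_{2m})}\le\sqrt{\delta(G_m)}+O(d^{3/2}m^{-1/2}\log^2m)\quad\text{for all }m=s,2s,4s,\dots
\]
The error terms add up to $O(d^{3/2}s^{-1/2}\log^2s)$.

For the upper bound on $\delta(G)$, it remains to check that $\liminf_m\delta(G_m)\ge\delta(G)$ almost surely. Fix $0<\eta<1$. Almost surely, for all large $m$, every vertex occurs at least $(1-\eta)m/n$ times among $v_1,\dots,v_m$. Given a scoring of $G_m$, let each vertex of $G$ independently adopt the score of a uniformly chosen occurrence of itself. Taking expectations shows that $\delta(G)\le(1-\eta)^{-2}\delta(G_m)$, as required.

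For the other direction, fix $\alpha$ with $\mu:=c(\alpha,\alpha)/n^2\le\delta(G)+1/s$. Then
\[
\delta(G_s)\le Z:=s^{-2}\sum_{i\ne j}c_q(v_i,\alpha(v_i);v_j,\alpha(v_j)).
\]
Each summand lies in $[0,1]$, has mean $\mu$, and shares an index with at most $4s$ summands. Thus $\E Z\le\mu$ and $\operatorname{Var}Z\le4\mu/s$. By Chebyshev's inequality, $Z\le\mu+20\sqrt{\mu/s}$ with probability at least $99/100$, and then $\sqrt{\delta(G_s)}\le\sqrt{\delta(G)}+11/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{graph}]
Take $q=0$, and choose $s=O(d^3\eps^{-1}\log^4(2d/\eps))$ so that the error in Theorem~\ref{sample} is at most $\sqrt\eps$. Since $\delta(G)\ge2\eps$, we have $\delta(G_s)>0$ with probability at least $9/10$. In that case the subgraph induced by $v_1,\dots,v_s$ fails $\BT_d$. The tester reads this subgraph, and accepts if and only if it satisfies $\BT_d$.
\end{proof}

{\bf Remark 2:} Theorem~\ref{sample} also applies to inputs that satisfy \eqref{model} only approximately. In either distance, $\tilde O(d^3/\eps)$ random vertices distinguish $\delta(G)\le\eps$ from $\delta(G)\ge2\eps$, and $\tilde O(d^3/\eps^2)$ random vertices determine $\delta(G)$ to within $\eps$.

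\medskip
In $L_1$, Maurey's sampling argument removes the dependence on $d$ altogether.

\begin{corollary}
For every $d$, the property $\BT_d$ has a one-sided $\eps$-tester in $L_1$ on arbitrary graphs that samples $O(\eps^{-7}\log^4(2/\eps))$ vertices.
\end{corollary}
\begin{proof}
Take $q=1$, and write $\delta^d$ for $\delta$ in dimension $d$. Given a scoring in dimension $d$, draw $k$ of its coordinates uniformly with replacement. This changes each winning probability by at most $1/(2\sqrt k)$ in expectation. Hence $\delta^k\le\delta^d+1/(2\sqrt k)$ for all $k$ and $d$.

Let $k=\lceil\eps^{-2}\rceil$. If $d\le k$, use Theorem~\ref{graph}. If $d>k$ and $G$ is $\eps$-far from $\BT_d$, then $\delta^k(G)\ge\delta^d(G)-1/(2\sqrt d)\ge3\eps/2$. On the other hand, $\delta^k(G_s)\le\eps/2$ whenever $G_s$ satisfies $\BT_d$. By Theorem~\ref{sample} in dimension $k$, this has probability at most $1/10$ for a suitable $s=O(\eps^{-7}\log^4(2/\eps))$.
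\end{proof}

\section{Lower bounds}

The proof of Theorem~\ref{lower} uses random graphs of density proportional to $\eps$, following the lower bounds of Bogdanov and Trevisan \cite{BoT} for bipartiteness. For part (iii) we need to know that very sparse graphs satisfy $\BT_d$. We use McGarvey's idea \cite{Mc} of cancelling a ranking against its reverse.

\begin{lemma}\label{forests}
Let $d\ge8$. Suppose that a stochastic graph is bipartite, is the union of two forests, and has $|p_{xy}-1/2|\le1/30$ on all edges. Then it satisfies $\BT_d$.
\end{lemma}
\begin{proof}
Take the forests to be edge-disjoint, and root their trees. Split the edges of each forest according to the side of the bipartition that contains their child end. This partitions the edges into four spanning forests $F_1,\dots,F_4$ whose components are stars or single vertices. Number the components of $F_j$, and let $\iota_j(x)$ be the number of the one containing $x$. As there are no triangles, the ends of an edge outside $F_j$ lie in different components of $F_j$.

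Introduce a variable $t_e\in[-2,2]$ for each edge $e$. Let $t_j(x)=t_e$ if $x$ is the child end of $e\in F_j$, and $t_j(x)=0$ if there is no such edge. Put $r=\lfloor d/8\rfloor\ge d/15$. For each $j$ and each choice of sign, let $r$ coordinates of $\alpha(x)$ equal $\exp(t_j(x)\pm R\,\iota_j(x))$. Let the remaining coordinates equal $1$. For an edge $e=xy$ with child end $x$,
\[
f(\alpha(x),\alpha(y))\longrightarrow\frac12+\frac rd\tanh(t_e/2)\qquad\text{as }R\to\infty,
\]
uniformly in the variables. Since $\tanh1>1/2$, for large $R$ the continuous function $f(\alpha(x),\alpha(y))-p_{xy}$ is positive on the face $t_e=2$ of the cube, and negative on the face $t_e=-2$. By the Poincar\'e--Miranda theorem, these functions have a common zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\rho=480\eps$, and split $V$ into two halves. Make each of the $n^2/4$ pairs across the split an edge with probability $\rho$, and give it weight $1/2\pm1/30$ with a fair random sign, all choices being independent. Call the result $G$.

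By Lemma~\ref{count}, as $\alpha$ varies there are $\exp(O(dn\log(dn)))$ possibilities for the set of pairs with $f(\alpha(x),\alpha(y))\ge1/2$. Fix one of them. Each pair across the split is, independently with probability $\rho/2$, an edge whose weight is on the wrong side of $1/2$. By the Chernoff bound there are at least $\rho n^2/16$ such edges, except with probability $e^{-\rho n^2/64}$. Each needs a change of at least $1/30$. Hence $G$ is $\eps$-far in $L_1$ from $\BT_d$ with probability $1-o(1)$ as $n\to\infty$. Consider a tester that makes $Q$ queries, none of them repeated.

(i) Turn $G$ into a tournament by adding the missing edges with weight $1/2$, which cannot decrease the distance. With probability at least $1-\rho Q$, the tester sees only the value $1/2$. The constant tournament satisfies $\BT_d$, so the tester accepts with probability at least $2/3-\rho Q$. Thus $\rho Q\ge1/3-o(1)$.

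For (ii) and (iii), suppose that $Q\le1/(40\rho^2)$. A one-sided tester must accept if the edges it has found satisfy $\BT_d$, because the graph with only these edges gives the same answers. We obtain a contradiction by showing that this happens with probability at least $4/5$ for every fixed outcome of the tester's coins.

(ii) Let $A$ be the adjacency matrix of the graph of queried pairs. For $k\ge3$, this graph has at most $\operatorname{tr}A^k\le(\operatorname{tr}A^2)^{k/2}=(2Q)^{k/2}$ cycles of length $k$. So the tester finds a cycle with probability at most $\sum_{k\ge3}(2Q\rho^2)^{k/2}<1/10$. A forest with weights in $(0,1)$ satisfies $\BT_1$.

(iii) Number the vertices in the order in which they first appear as ends of edges found. Call an edge \emph{old} if both its ends were already numbered when it was found. The other edges found form a forest. Let $M=1/(2\rho)$. By Markov's inequality, more than $M$ vertices are numbered with probability at most $2\rho Q/M\le1/10$. Given the past, each query finds an edge with probability at most $\rho$. Hence any $k$ fixed pairs of numbers all become old edges with probability at most $\rho^k$. The old edges therefore contain a cycle on numbers at most $M$ with probability at most $\sum_{k\ge3}(M\rho)^k/(2k)\le1/24$. Outside these two events, Lemma~\ref{forests} applies.
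\end{proof}

We finish with the sparse model of Goldreich and Ron \cite{GR}. Here the degrees are bounded, a query asks for the $i$th neighbour of a vertex (if there is one) and the weight of that edge, and $\eps n$ replaces $\eps n^2$ in the definition of $\eps$-far. The usual argument with graphs of large girth applies.

\begin{proposition}\label{sparse}
There is $\eps>0$ such that, in the sparse model with degrees at most $6$, no $\eps$-tester for $\BT_1$ in $L_1$ makes a bounded number of queries, even with two-sided error.
\end{proposition}
\begin{proof}
By \cite{LPS}, there are $h>0$ and Cayley graphs $\Gamma$ of even order $N$ and arbitrarily large girth, with six generators $g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}$, in which every bisection is crossed by at least $hN$ edges. Direct the edges from $x$ to $xg_j$, and give them weight $2/3$. In-degrees equal out-degrees, so every cut is crossed equally often in both directions. For any scoring, at least $hN/2$ edges therefore lead from the lower-scoring half to the higher-scoring half, and each needs a change of at least $1/6$. So the union of $M$ disjoint copies of $\Gamma$ is $(h/12)$-far from $\BT_1$.

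Now take the graph on $V(\Gamma)\times\{1,\dots,M\}$ with an edge of weight $2/3$ from $(x,i)$ to $(xg_j,i-1)$ for all $x,j$ and $i>1$. It satisfies $\BT_1$ with the scores $2^i$, and its girth is at least that of $\Gamma$.

In both graphs, index the neighbours by the generators, and name the vertices by a uniformly random permutation. Fix $Q$, and let $M$ and the girth tend to infinity. With probability $1-o(1)$, the previously unseen vertices named by a tester with $Q$ queries are at distance more than $2Q$ from each other and from all vertices of degree less than $6$. In both cases the tester then explores disjoint parts of the same weighted $6$-regular tree, with random names. So its acceptance probabilities differ by $o(1)$.
\end{proof}

\section{Open Problems}

The exponential factor in Theorem~\ref{tour} comes from the size of the frames, and we do not know whether it is needed.

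\begin{problem}
Can $\BT_d$ be tested on tournaments with $\mathrm{poly}(d)\cdot\tilde O(1/\eps)$ queries?
\end{problem}

On arbitrary graphs, Theorem~\ref{lower} leaves room for adaptive testers in small dimension, and for testers with two-sided error.

\begin{problem}
What is the optimal exponent of $1/\eps$ for one-sided adaptive testers of $\BT_d$ on arbitrary graphs when $d\le7$? What is it if two-sided error is allowed?
\end{problem}

\end{document}
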